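\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LM}{L_{\mathrm{SM}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Square Root Law for the Loss Ratio Error of the Finite Queue Model with Poisson Input and Semi-Markov Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite FIFO buffer every lost packet takes its length out of the sequence of service times, which the $M/SM/1/b$ model ignores.
For Poisson input and bounded, Markov modulated packet lengths with mixing (separation) time at most $\tau$, we prove that the worst-case relative error of the model's stationary loss ratio has the exact order $\min(1,\tau/\sqrt b)$ for large $b$.
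The constants depend only on a bound $s>1$ on the service times, measured in mean interarrival times.
The leading term of the error is also identified, for loads $1-\Theta(b^{-1/2})$, $\tau=o(\sqrt b)$ and bounded asymptotic variance.
\end{abstract}

\section{Introduction}
Traffic measurements show that the lengths of successive packets are correlated~\cite{emmert}.
In a buffer that holds a fixed number $b$ of packets, this makes the service times correlated.
For this reason Rusek and Papir~\cite{rp} proposed the $M/SM/1/b$ queue as a model of such a buffer, and found its queue size distribution.

Semi-Markov service goes back to Neuts~\cite{neuts}, and finite systems with more general input were solved in~\cite{dudin,rjp}.
In these models the underlying Markov chain moves once per \emph{served} packet.
In a device it moves once per \emph{arriving} packet, so each loss changes the correlation of later service times.
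With an infinite buffer there is no difference, and queues with correlated types of arriving customers are well understood~\cite{he,takine}.
With a finite buffer, a direct Markov description has to remember the order of the types in the queue, and its size is exponential in $b$.
Recently Van Houdt~\cite{vh} avoided this growth for last-come-first-served queues.
For FIFO, the semi-Markov model has been compared with trace-driven simulation~\cite{rjp}, but we know of no bound on its error.

In this paper we determine the worst-case error in the stationary loss ratio, for Poisson input and bounded service times.
Let $L$ be the loss ratio of the device and $\LM$ that of the model, and let $\tau$ be the separation time of the chain that generates the lengths.
We prove that
\[
\left|\frac{\LM}{L}-1\right|\le C\min\left(1,\frac{\tau}{\sqrt b}\right),
\]
where $C$ depends only on a bound $s>1$ on the service times in units of the mean interarrival time.
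The error is relative, so the bound is informative even when losses are exponentially rare.
It holds in underload, at the critical load and in overload, for any number of states.
In particular, the model is asymptotically exact for every fixed aperiodic source with bounded service times.

For large $b$ the bound is attained, up to a constant, for every $\tau$.
One might expect the model to be accurate as soon as the buffer is much longer than the memory of the source.
This is false: the condition that guarantees a vanishing relative error is $b\gg\tau^2$, and it cannot be weakened.
We also show that if the service times are bounded away from zero as well, the model is correct up to a constant factor however slowly the source mixes.

Section~\ref{sec:model} defines the two systems.
The theorems are stated and proved in Section~\ref{sec:result}.
Section~\ref{sec:cons} contains the conclusions and open questions.

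\section{Queue model}\label{sec:model}
We study a single server FIFO queue with room for $b\ge3$ packets, counting the one in service.
Arrivals form a Poisson process, and time is scaled so that its rate is $1$.
A packet that finds the system full is lost.

Service times come from a \emph{source}, independent of the arrival epochs.
It consists of an irreducible Markov chain $J_k$ on $\{1,\dots,m\}$, with transition matrix $\bm T$ and stationary vector $\pi$, and of distributions $F_1,\dots,F_m$.
Given the chain, the variables $S_k$ are independent and $S_k$ has distribution $F_{J_k}$.
Throughout the paper we assume that
\[
0\le S_k\le s
\]
for a fixed number $s>1$.
The load is $\rho=\E_\pi S_0>0$, and the autocovariance is $r(j)=\operatorname{Cov}_\pi(S_0,S_j)$.

The same source drives two systems.
In the \emph{device}, $S_k$ belongs to the $k$th arriving packet and is never used if that packet is lost.
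In the \emph{model}, $S_k$ belongs to the $k$th served packet; this is the $M/SM/1/b$ queue.
The long-run fractions of lost packets are $L$ and $\LM$, respectively.
As the input is Poisson, $\LM$ is also the stationary probability of a full buffer, denoted by $\Phi(b)$ in~\cite{rp}.

The memory of the source is measured by its separation time (see~\cite{ad})
\[
\tau=\min\{n\ge1:\ (\bm T^n)_{i,j}\ge\pi_j/2\ \text{ for all } i,j\}.
\]
It is finite exactly when the chain is aperiodic, and it is the same for the time-reversed chain.
When it is finite, we can write
\begin{equation}\label{eq:split}
\bm T^\tau=\tfrac12\bm\Pi+\tfrac12\bm T',
\end{equation}
where all rows of $\bm\Pi$ equal $\pi$ and $\bm T'$ is a stochastic matrix with $\pi\bm T'=\pi$.
Hence after $n$ steps the chain is within $2^{-\lfloor n/\tau\rfloor}$ of $\pi$ in total variation.
In this case we also define the asymptotic variance
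\[
\sigma^2=\rho+\sum_{j\in\mathbb Z}r(j)\ \ge\rho .
\]

The letters $C$ and $c$ denote positive constants that depend only on $s$, unless stated otherwise.
They may change from line to line.

\section{Main Results}\label{sec:result}
The proofs rest on two observations.
The embedded chain of the device is that of the model with some steps deleted, and each deletion is decided $b$ services before it takes effect.
Moreover, the effect of deleting a step can be expressed exactly through a queue running backwards in time.

We use several classical tools: the duality of reflected recursions~\cite{siegmund,as}, martingale approximation~\cite{gordin}, splitting of Markov chains~\cite{nummelin}, and the exponential limit in heavy traffic~\cite{kingman}.
The forms that we need are derived below.

\subsection{Formula for the error}
Let us first fix the notation
\[
N=b-2,\qquad \langle y\rangle=\min(N,\max(0,y)).
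\]
Number the packets of the device in the order of arrival.
Give packet $k$ a count $K_k$, which is Poisson with mean $S_k$; the counts are independent given the source.
For an accepted packet, $K_k$ is the number of arrivals during its service.
For a lost packet it is an auxiliary variable.
Put $\xi_k=K_k-1$.
We will use the following property of Poisson variables, which is seen by restarting a Poisson process at its $j$th point:
\begin{equation}\label{eq:over}
\text{given $S_k$ and $K_k\ge j$, the excess $K_k-j$ is stochastically at most Poisson$(s)$.}
\end{equation}

Let $I_k$ indicate that packet $k$ is lost.
Let $b-1-Z_k$ be the number of packets present when the first accepted packet with index at least $k$ starts its service.
Then $0\le Z_k\le N$ and
\begin{equation}\label{eq:rec}
Z_{k+1}=\langle Z_k-(1-I_k)\xi_k\rangle,\qquad U_k=(1-I_k)(\xi_k-Z_k)^+,
\end{equation}
where $U_k$ is the number of packets lost during the service of packet $k$.
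We call these packets the \emph{children} of $k$, and $k$ their \emph{parent}.
They arrive when the system holds $k$ and the next $b-1$ accepted packets.
Therefore the children of $k$ are exactly the packets lying between its $(b-1)$th and $b$th accepted successors.

It follows that $J_k$, $Z_k$ and the list $I_k,I_{k+1},\dots$, continued up to its $b$th zero, form a Markov chain.
Each service has no arrivals with probability at least $e^{-s}$, and adds on average at most $s$ losses to the list.
A run of at most $b+m$ services without arrivals leads from anywhere to one fixed state, with probability bounded below.
So the chain has a unique stationary version, and we work with it.
We write $\cF_k$ for the history up to step $k$, including $S_k$ and $K_k$.
Note that $I_k$ is determined by $\cF_{k-b}$.

For a jointly stationary sequence $\Gamma_k$, nonnegative or integrable, shifting the index gives
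\begin{equation}\label{eq:palm}
\E[I_0\Gamma_0]=\E\sum_{k\text{ child of }0}\Gamma_k .
\end{equation}
In particular, $\E U_0=\E I_0=L$.
Let $\E^\circ$ denote the expectation given that a tagged packet is lost.
Conditioning the right side of \eqref{eq:palm} on $\cF_0$ shows that $\E^\circ$ is a mixture of expectations in the following \emph{scenarios}.
\begin{quote}
The parent has index $0$, the state $J_0$ is given, and $Z_1=0$.
The tagged packet has a given index $k\ge b$.
The accepted indices strictly between $0$ and $k$ form a given set $\cA$ of size $b-1$.
The variables $(J_j,S_j,K_j)_{j\ge1}$ evolve from $J_0$ without further conditioning.
\end{quote}

Finally, define the backward queue and two related quantities:
\[
Q_k=\langle Q_{k+1}+\xi_k\rangle,\qquad
U_k^*=(Q_{k+1}+\xi_k-N)^+,\qquad
\delta_k(z)=(Q_{k+1}-z)^+-(Q_k-z)^+ .
\]
A run of $N$ zero counts forces $Q$ to zero.
Thus $Q_k$ is a well defined stationary function of $\xi_k,\xi_{k+1},\dots$, in which no step is deleted.

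\begin{lem}\label{lem:id}
Let $u=\LM/(1-\LM)$. Then $u=\E U_0^*$ and
\begin{equation}\label{eq:id1}
L=u+\E\big[I_0(\delta_0(Z_0)-U_0^*)\big].
\end{equation}
Equivalently, with $k$ denoting the tagged lost packet,
\begin{equation}\label{eq:id2}
(1+u)\left(1-\frac{\LM}{L}\right)=\E^\circ\big[\delta_k(Z_k)-(U_k^*-u)\big].
\end{equation}
\end{lem}
\begin{proof}
For $y,z\in[0,N]$ and any $\xi$, checking the three cases of each truncation gives
\begin{equation}\label{eq:alg}
(\xi-z)^++(y-\langle z-\xi\rangle)^+=(y+\xi-z)^+=(y+\xi-N)^++(\langle y+\xi\rangle-z)^+ .
\end{equation}
Apply this with $y=Q_{k+1}$ and $z=Z_k$ when $I_k=0$, and use $Z_{k+1}=Z_k$ when $I_k=1$. We get
\[
U_k+(Q_{k+1}-Z_{k+1})^+-(Q_k-Z_k)^+=(1-I_k)U_k^*+I_k\delta_k(Z_k).
\]
The model obeys \eqref{eq:rec} with every $I_k$ replaced by $0$.
So its mean number of losses per service, which is $u$, equals $\E U_0^*$.
For the device, taking expectations gives \eqref{eq:id1}.
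Since $(1+u)\LM=u$, this is the same as \eqref{eq:id2}.
\end{proof}

The first consequence needs no assumption on mixing.

\begin{thm}\label{th:const}
For every irreducible source with $s_0\le S_k\le s$ and every $b\ge 3$,
\[
\min(1,s_0)\,L\ \le\ \frac{\LM}{1-\LM}\ \le\ (s+e^{-s})\,L .
\]
In particular, $\min(1,s_0)/(s+e^{-s})\le\LM/L\le s+e^{-s}$.
\end{thm}
\begin{proof}
By \eqref{eq:alg}, $\delta_0(Z_0)-U_0^*=y^+-(y+\xi_0)^+$ with $y=Q_1-Z_0$.
Given the source, $K_0$ is independent of $(I_0,y)$.
Averaging over $K_0$ gives at most $(1-S_0)^+$, by Jensen's inequality.
It gives at least $-\E[\xi_0^+\mid S_0]=1-S_0-e^{-S_0}\ge1-s-e^{-s}$.
Inserting these bounds in \eqref{eq:id1} proves the first claim.
The second follows because $U_0^*\le\xi_0^+$, so that $1\le u/\LM=1+u\le s+e^{-s}$.
\end{proof}

\subsection{Upper bound}
For a stationary source, $\E\delta_k(z)=0$ for every fixed $z$.
The main term of \eqref{eq:id2} is therefore caused by the dependence between $Z_k$ and $Q_k$, and this matters only when they are close to each other.
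The next two lemmas bound the probability of such an event.
From now on $\tau<\infty$.

\begin{lem}\label{lem:walk}
Start the source, or its time reversal, in any state at index $0$.
Fix indices $0<k_1<\dots<k_n$ and put $X_j=\sum_{l\le j}(K_{k_l}-\rho)$ for $0\le j\le n$.
\begin{enumerate}
\item[(i)] $\E\max_{j\le n}X_j^2\le C\tau(n+\tau)$.
\item[(ii)] Let $\rho\ge1/2$ and $W_j=\pm X_j+dj$, with a fixed sign and $d\ge0$.
Let $V\ge0$ be a function of the counts with indices beyond $k_n$.
Then for all real $z$ and $\ell\ge0$,
\[
\PP\big(\max(W_0,\dots,W_{n-1},W_n+V)\in[z,z+\ell]\big)\le C\,\frac{\ell+\tau}{\sqrt n}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Put $k_0=0$ and $g_j=\sum_{j<l\le n}\E[S_{k_l}-\rho\mid J_{k_j}]$.
By \eqref{eq:split}, $|g_j|\le2s\tau$.
Both $M_j=X_j+g_j-g_0$ and $\sum_{l\le j}(S_{k_l}-\rho)+g_j$ are martingales.
Expanding the square gives
\[
\E X_n^2=\sum_{j=1}^n\E\big[(K_{k_j}-\rho)^2+2(K_{k_j}-\rho)g_j\big]\le C\tau n ,
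\]
and Doob's inequality for $M$ proves (i).

For (ii) we may assume that $\ell+\tau\le\sqrt n$ and $n\ge2$. We first show that
\begin{equation}\label{eq:pers}
\PP\Big(\max_{j\le n}W_j\le\ell\Big)\le C(\ell+\tau)/\sqrt n .
\end{equation}
It is enough to take $d=0$.
Let $\nu$ be the smaller of $n$ and the first exit time of $W$ from $(-\sqrt n,\ell]$.
By \eqref{eq:over} the overshoot at the exit has a bounded second moment.
Hence $\E W_\nu^+\le\ell+C$, while optional stopping gives $|\E W_\nu|\le C\tau$. It follows that
\[
\E|W_\nu|\le C(\ell+\tau),\qquad \E M_\nu^2\le C\sqrt n\,\E|W_\nu|+C\tau^2\le C(\ell+\tau)\sqrt n .
\]
By the first bound, an exit at the lower end has probability at most $C(\ell+\tau)/\sqrt n$.
Given the source, the $j$th increment of $M$ has variance $S_{k_j}$. Therefore
\[
\E M_\nu^2\ge\E\sum_{j\le\nu}S_{k_j}\ge\rho\,\E\nu-C\tau .
\]
So $\PP(\nu=n)\le\E\nu/n\le C(\ell+\tau)/\sqrt n$, and \eqref{eq:pers} follows.

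Now let $n'=\lceil n/2\rceil$ and split the event in (ii) into two cases.
In the first case, $W$ reaches $[z,\infty)$ by step $n'$.
It must then rise by at most $\ell$ during the next $\lfloor n/2\rfloor$ steps, so the strong Markov property and \eqref{eq:pers} apply.

In the second case, the maximum equals $W_{n'}$ plus a function of later counts.
Given the source and these counts, it is, up to sign and shift, a Poisson variable with mean $\Lambda=\sum_{l\le n'}S_{k_l}$.
Its point masses are at most $\Lambda^{-1/2}$.
Since $\E(\Lambda-\rho n')^2\le\E X_{n'}^2\le C\tau n$, we have $\PP(\Lambda<n/8)\le C\tau/n$.
This case thus has probability at most $C(\ell+1)/\sqrt n+C\tau/n$.
\end{proof}

\begin{lem}\label{lem:anti}
In any scenario, let $Z$ be the value of the recursion \eqref{eq:rec} after a fixed number $n\in[b/3,b-1]$ of accepted steps.
Let $Q$ be independent of $Z$ and have the stationary law of $Q_1$.
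Then for $\ell\ge0$,
\begin{equation}\label{eq:anti}
\PP(|Z-Q|\le\ell)\le C(\ell+\tau)/\sqrt b .
\end{equation}
If $1/2\le\rho\le1$, the same bound holds with any constant in place of $Q$.
\end{lem}
\begin{proof}
We may assume that $b$ is large and $\ell+\tau\le\sqrt b$.
The recursion starts from $0$ and grows by at most one per step, so the truncation at $N$ can act only in step $b-1$.
Hence, up to an error of at most one,
\begin{equation}\label{eq:lindley}
Z=\max_{0\le j\le n}\big(-\text{sum of the last $j$ accepted increments }\xi\big).
\end{equation}

Suppose first that $1/2\le\rho\le1$.
By \eqref{eq:split} there is a random index $t_0$, a geometric multiple of $\tau$ with mean $2\tau$, such that given $t_0$ the source is stationary from $t_0$ on.
Leaving out the steps before $t_0$ changes \eqref{eq:lindley} by at most $t_0$.
If $t_0\le b/12$, at least $b/4$ steps remain.
Read backwards, they form a walk $-X_j+(1-\rho)j$ of the reversed source.
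Lemma~\ref{lem:walk}(ii) with $V=0$ gives
\[
\PP(|Z-z|\le\ell\mid t_0)\le C(\ell+t_0+\tau)/\sqrt b
\]
for every $z$. This is trivially true also for $t_0>b/12$, and we average over $t_0$.

In the other two cases put $W_j=\xi_1+\dots+\xi_j$ for the sequence that defines $Q=Q_1$.
Let $\rho>1$.
By \eqref{eq:lindley} and Lemma~\ref{lem:walk}(i), $\PP(Z>b/4)\le C\tau/b$, so we need only consider $Q_1\le b/2$.
If the backward queue is truncated at $N$ at one of the indices $1,\dots,b$, then $Q_1\ge N+\min_{j\le b}W_j$.
Together with $Q_1\le b/2$, this has probability at most $C\tau/b$.
Otherwise $Q_1=\max(W_0,\dots,W_{b-1},W_b+Q_{b+1})$, and we apply Lemma~\ref{lem:walk}(ii) given $Z$.

Finally, let $\rho<1/2$.
Then $\PP(Z<b/8)\le C\tau/b$, by taking $j=n$ in \eqref{eq:lindley}.
Also $Q_1\le\sup_jW_j$, so
\[
\PP(Q_1>b/16)\le\sum_{i\ge0}\PP\Big(\max_{j\le2^ib}|W_j+(1-\rho)j|\ge2^ib/16\Big)\le C\tau/b .
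\]
These two bounds give \eqref{eq:anti}.
\end{proof}

\begin{thm}\label{th:upper}
For every source with $S_k\le s$ and every $b\ge3$,
\[
\left|\frac{\LM}{L}-1\right|\le C\min\left(1,\frac{\tau}{\sqrt b}\right).
\]
\end{thm}
\begin{proof}
By Theorem~\ref{th:const} we may assume that $\tau\le\sqrt b$ and $b$ is large.
We bound the right side of \eqref{eq:id2} in each scenario.
Since $k\ge b$ and $0\le\E[U_k^*\mid J_k]\le s$, we have $|\E U_k^*-u|\le s2^{-\lfloor b/\tau\rfloor}\le C\tau/b$.

Cut the indices into blocks with endpoints in $k+\tau\mathbb Z$.
Generate the chain at the endpoints by tossing a fair coin for each block to choose between the two terms of \eqref{eq:split}, and then fill in the blocks.
Call a block \emph{fresh} if $\bm\Pi$ was chosen.
Generate each $K_j$ by thinning a Poisson$(s)$ variable $\hat K_j$, where the $\hat K_j$ are independent of each other, of the source and of the coins.

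Let $t_-$ be the left end of the last fresh block before $k$, and $t_+$ the right end of the first fresh block after $k$.
Let $\cG$ be the event that $t_-$ exists and $k-t_-\le b/2$.
Its complement has probability at most $2^{-\lfloor b/(2\tau)\rfloor}$.
On $\cG$ put $Z'=Z_{t_-}$.
Given $t_-$, the source from index $k$ on is stationary and independent of $Z'$.
Hence $\E[\delta_k(Z');\cG]=0$. As $|\delta_k|\le1+\hat K_k$,
\begin{equation}\label{eq:cent}
\E\delta_k(Z_k)=\E\big[\delta_k(Z_k)-\delta_k(Z');\cG\big]+O(\tau/b).
\end{equation}

The function $\delta_k$ is monotone, varies only between $Q_k$ and $Q_{k+1}$, and varies by at most $1+\hat K_k$.
So the difference in \eqref{eq:cent} is at most $1+\hat K_k$ in absolute value, and it vanishes unless
\[
|Z'-Q_{t_+}|\le R,\qquad R=\sum_{t_-\le j<t_+}(1+\hat K_j).
\]
Given $t_-$ and $t_+$, the variables $Z'$, $Q_{t_+}$ and the pair $(R,\hat K_k)$ are independent.
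The conditioning involves only the coins between $t_-$ and $t_+$.
Thus $Q_{t_+}$ has the stationary law, and $Z'$ has the law of the recursion after a fixed number, at least $b/3$, of accepted steps.
Lemma~\ref{lem:anti} yields
\[
|\E\delta_k(Z_k)|\le\frac{C}{\sqrt b}\,\E\big[(1+\hat K_k)(R+\tau);\cG\big]+\frac{C\tau}{b}\le\frac{C\tau}{\sqrt b},
\]
which completes the proof.
\end{proof}

\subsection{Leading term}
Let us now consider loads at distance of order $b^{-1/2}$ below $1$. Define
\[
a_j=\PP(I_{-j}=0\mid I_0=1),\qquad
\psi(x)=\frac{4x}{\sqrt{2\pi}}\int_x^\infty(y-x)^2e^{-y^2/2}\,\mathrm dy .
\]
Thus $a_j$ is the probability that the device accepted the packet $j$ places before a lost one.

\begin{thm}\label{th:lead}
Consider a sequence of systems with $S_k\le s$, $b\to\infty$, $\tau=o(\sqrt b)$ and bounded $\sigma$.
Suppose that $x=(1-\rho)\sqrt b/\sigma$ stays in a compact subset of $(0,\infty)$. Then
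\begin{equation}\label{eq:lead}
\frac{\LM}{L}-1=\frac{\psi(x)}{\sigma\sqrt b}\sum_{j\ge1}a_jr(j)+o\!\left(\frac{\tau}{\sqrt b}\right).
\end{equation}
\end{thm}
\begin{proof}
Passing to subsequences, we may assume that $x$ converges; we write $x$ also for its limit.
In this proof the constants may depend on the bounds for $\sigma$ and $x$.
Put
\[
\theta=2(1-\rho)/\sigma^2,\qquad X_n=\sum_{j=1}^n(K_j-\rho),\qquad W_n=\sum_{j=1}^n\xi_j ,
\]
so that $\theta\sigma\sqrt b\to2x$.
Let $\beta$ be a standard Brownian motion.
Steps 1 and 2 hold for arbitrary initial states $J_0$, and hence uniformly in $J_0$.

\emph{Step 1: the walk without deletions.}
Take the martingale $M$ of Lemma~\ref{lem:walk} with $k_j=j$ and with the sum in $g_j$ extended to infinity.
Its $j$th increment has conditional variance $v(J_{j-1})$ for a function $v\ge0$.
Since $M_n=X_n+O(\tau)$, we have $\pi v=\sigma^2$ and $\sum_{0\le j<\tau}\bm T^jv=\E[M_\tau^2\mid J_0]\le C\tau^2$.
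Summing in blocks of length $\tau$ and using \eqref{eq:split}, we get
\[
\Big|\sum_{0\le j<n}(\bm T^jv-\sigma^2)\Big|\le C\tau^2\quad\text{for all }n.
\]
Doob's inequality now gives
\begin{equation}\label{eq:max}
\E\max_{j\le n}X_j^2\le C(n+\tau^2).
\end{equation}
With $y_j=v(J_j)-\sigma^2$ we also have
\[
\E\Big(\sum_{j<n}y_j\Big)^2\le2\sum_{j<n}\E\Big[y_j\sum_{j\le l<n}y_l\Big]\le C\tau^2\sum_{j<n}\E|y_j|\le C\tau^2(n+\tau^2).
\]
So the sum of the conditional variances of $M/(\sigma\sqrt b)$ up to step $bt$ tends to $t$ in probability.
Lindeberg's condition holds, because the increments of $M$ are at most $C\tau+K_j$ in absolute value.
These two conditions imply convergence to Brownian motion~\cite{dr}.
Therefore $W_{\lfloor bt\rfloor}/(\sigma\sqrt b)$ converges weakly to $\beta(t)-xt$.

\emph{Step 2: the backward queue.} We claim that
\begin{equation}\label{eq:tv}
\max_i\sum_{q\ge0}\big|\PP(Q_1=q\mid J_0=i)-\theta e^{-\theta q}\big|\to0 .
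\end{equation}
For every $n$,
\[
\min\Big(\max_{j\le n}W_j,\ N+\min_{j\le n}W_j\Big)\le Q_1\le\sup_jW_j .
\]
Applying \eqref{eq:max} on dyadic ranges gives $\PP(\sup_{j>tb}W_j>0)\le C/t$ for $t\ge1$.
So $Q_1/(\sigma\sqrt b)$ converges weakly to $\sup_t(\beta(t)-xt)$, that is, $\theta Q_1$ converges to a unit exponential variable.

Next take $n=\lfloor\epsilon b\rfloor$.
If the backward queue is truncated at one of the indices $1,\dots,n$, then $Q_1\le\max_{j\le n}W_j$ or $Q_1\ge N+\min_{j\le n}W_j$.
The probability of this tends to zero as $b\to\infty$ and then $\epsilon\to0$.
Otherwise $Q_1=W_n+Q_{n+1}$.
Up to probability $o(1)$, the law of $W_n+Q_{n+1}$ is a mixture of shifted Poisson laws with means at least $n/2$.
An integer shift $y$ changes such a law by at most $C|y|/\sqrt n$ in total variation.

Consequently the law of $Q_1$ is arbitrarily close in total variation to its convolution with the uniform law on $\{0,\dots,\lfloor\epsilon'\sqrt b\rfloor\}$, if $\epsilon'$ is small and $b$ is large.
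By weak convergence, the rescaled point masses of this convolution tend to the correspondingly smoothed exponential density.
Scheff\'e's lemma and $\epsilon'\to0$ give \eqref{eq:tv}.

\emph{Step 3: the number of deletions.}
For an accepted packet $0$, let $D^-$ and $D^+$ be the total numbers of children of its $b-1$ accepted predecessors and of its $b-1$ accepted successors.
Stationarity gives $\E[U_0D^-]=\E[U_0D^+]\le sbL$.
Thus $\E^\circ D^-=\E^\circ D^+<\infty$, where these numbers refer to the parent of the tagged packet.

In a scenario, $D^-$ is the given number of lost packets between $0$ and $\max\cA$.
The variable $D^+$ is the largest partial sum of the $\xi_j$, $j\in\cA$, the empty sum included.
Write a centered sum over $\cA$ as the sum over all indices minus the sum over lost ones.
Since $\rho<1$, \eqref{eq:max} and Lemma~\ref{lem:walk}(i) show that the mean of $D^+$ in the scenario is at most $C(b+\tau D^-)^{1/2}$.
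Hence $\E^\circ D^-\le C(b+\tau\E^\circ D^-)^{1/2}$, which gives $\E^\circ D^-\le C\sqrt b$.

By \eqref{eq:over}, $\E U_0^2\le CL$, so the earlier children of the same parent add only $O(1)$.
The number $D=k-b$ of lost packets between $0$ and $k$ therefore satisfies $\E^\circ D\le C\sqrt b$.
Call a scenario \emph{regular} if $D\le b^{3/4}\tau^{-1/2}$.
Regular scenarios have total weight $1-o(1)$.
In them $\tau D=o(b)$, so by Lemma~\ref{lem:walk}(i) the deleted partial sums are uniformly $o(\sqrt b)$ in probability.
By Step~1 and \eqref{eq:lindley}, $Z_k/(\sigma\sqrt b)$ converges weakly to $\max_{t\le1}(\beta(t)+xt)$.
This maximum has density $2\varphi(y-x)-2xe^{2xy}\int_{y+x}^\infty\varphi$ for $y>0$, where $\varphi$ is the standard normal density.
Integrating against $e^{-2xy}$ we obtain, uniformly over regular scenarios,
\begin{equation}\label{eq:lap}
\E e^{-\theta Z_k}\to\frac{\psi(x)}{2x}.
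\end{equation}

\emph{Step 4: the effect of one deletion.}
We use the construction from the proof of Theorem~\ref{th:upper}, and put
\[
Y=\sum_{j\in\cA,\ j\ge t_-}\xi_j,\qquad R'=\sum_{t_-\le j\le k}(1+\hat K_j).
\]
Let $\chi(q)$ be the value that $\delta_k(Z_k)-\delta_k(Z')$ takes when $Q_{k+1}=q$.
Then $|\chi|\le1+\hat K_k$, and $\chi(q)=0$ for $|q-Z'|>R'$.
Given everything up to index $k$, the law of $Q_{k+1}$ depends only on $J_k$.
Replacing this law by the weights $\theta e^{-\theta q}$ changes \eqref{eq:cent} by at most
\[
\E\Big[(1+\hat K_k)\sum_q\big|\PP(Q_{k+1}=q\mid J_k)-\theta e^{-\theta q}\big|\,\bm 1\{|q-Z'|\le R'\};\cG\Big].
\]
Given $t_-$, the variables $Z'$, $J_k$ and the pair $(R',\hat K_k)$ are independent.
Averaging first over $Z'$ with the last claim of Lemma~\ref{lem:anti}, and then using \eqref{eq:tv}, we see that this is $o(\tau/\sqrt b)$.

If $2R'\le Z'\le N-2R'$, no truncation is involved. Then $Z_k=Z'-Y$ and
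\[
\chi(Z'+y)=(y+Y)^+-(y+Y+\xi_k)^+-y^++(y+\xi_k)^+ .
\]
The sum of the right side over all integers $y$ is $-Y\xi_k$.
By Lemma~\ref{lem:anti}, the other values of $Z'$ have conditional probability at most $C(R'+\tau)/\sqrt b$, so they contribute $O(\theta\tau^2/\sqrt b)$.
Replacing $e^{-\theta q}$ by $e^{-\theta Z'}$ costs $O(\theta^2\tau^2)$.
Both errors are $O(\tau^2/b)$, and so
\begin{equation}\label{eq:one}
\E\delta_k(Z_k)=-\theta\,\E\big[e^{-\theta Z'}Y\xi_k;\cG\big]+o(\tau/\sqrt b).
\end{equation}

Now replace $Z'$ by the value $Z''$ at the left end of the second last fresh block before $k$.
This costs $O(\theta^2\tau^2)$ again.
The event that this block is not within $b/2$ of $k$ has probability $O(e^{-c\sqrt b})$ and can be ignored.
Given the positions of the two blocks, $Z''$ is independent of $Y\xi_k$, and the conditional mean of $|Y\xi_k|$ is at most $C(k-t_-)$.
For fixed positions, counted in blocks from $k$, the limit \eqref{eq:lap} holds also for $Z''$, because $\theta\tau\to0$.
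Dominated convergence gives, in regular scenarios,
\[
\E\big[e^{-\theta Z'}Y\xi_k;\cG\big]=\frac{\psi(x)}{2x}\,\E[Y\xi_k;\cG]+o(\tau).
\]

Replacing $\xi_k$ by $K_k-\rho$ changes the last expectation by $O((1-\rho)\tau)=o(1)$.
Given $t_-$, the variable $K_k-\rho$ has mean zero and is independent of the steps before $t_-$. Hence
\[
\E[Y\xi_k;\cG]=\sum_{j\in\cA}\E\big[(K_j-\rho)(K_k-\rho);\cG\big]+o(1)=\sum_{j\in\cA}r(k-j)+o(1).
\]
In the last equality each term has error $O(e^{-c\sqrt b})$.
Indeed, for $j\ge k/2$ the chain at $j$ is that close to stationarity, and for $j<k/2$ both the term and $r(k-j)$ are that small.

In every scenario, regular or not, $\E\delta_k(Z_k)$ and $\theta\sum_{j\in\cA}r(k-j)$ are $O(\tau/\sqrt b)$.
We can therefore average \eqref{eq:one} over scenarios.
Lags of $b$ or more are negligible, and we obtain
\[
\E^\circ\delta_k(Z_k)=-\frac{\psi(x)}{\sigma\sqrt b}\sum_{j\ge1}a_jr(j)+o(\tau/\sqrt b).
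\]
Finally, $\E^\circ(U_k^*-u)=O(\tau/b)$, and $u=\E U_0^*\to0$ by Step~2.
So \eqref{eq:id2} gives \eqref{eq:lead}.
\end{proof}

The weights $a_j$ refer to the device, and we do not have them in closed form.
They lie in $[0,1]$, however, and the maximum of $\psi$ is about $0.42$.
So the main term of \eqref{eq:lead} is at most about $0.42\sum_{j\ge1}|r(j)|/(\sigma\sqrt b)$ in absolute value.
Moreover, the first child of each parent follows an accepted packet, so by \eqref{eq:over}
\begin{equation}\label{eq:a1}
a_1=\PP(U_0>0)/\E U_0\ge1/(1+s).
\end{equation}
Consider a fixed aperiodic source with all $r(j)\ge0$ and $r(1)>0$, scaled to the loads of Theorem~\ref{th:lead}.
For such a source the model overestimates the loss ratio, by a relative amount of exact order $b^{-1/2}$.

\subsection{Lower bound}
It remains to show that the dependence on $\tau$ in Theorem~\ref{th:upper} is right.
We use a source in which runs of long packets are paired with runs of short ones.
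The pairs cancel in the model, but in the device a cluster of losses breaks them.
Rare unpaired runs ensure that such clusters occur.

\begin{thm}\label{th:lower}
For every $s>1$ there are $c>0$ and $b_0$ with the following property.
For all $b\ge b_0$ and $\tau\ge1$, there is a source with $S_k\le s$, load $\rho=1-b^{-1/2}$ and separation time at most $\tau$, such that
\[
\left|\frac{\LM}{L}-1\right|\ge c\min\left(1,\frac{\tau}{\sqrt b}\right).
\]
\end{thm}
\begin{proof}
Put $\alpha=\min(1/4,(s-1)/2)$.
Consider first two states with service times $\rho\pm\alpha$ and switching probability $1/4$.
This source has separation time $1$ and $r(j)=\alpha^22^{-|j|}$.
By Theorem~\ref{th:lead} and \eqref{eq:a1}, its error is at least $c/\sqrt b$.
This settles every bounded range of $\tau$.

\emph{The source.}
Let $A\ge4$ be an integer, depending only on $s$, to be chosen below.
Let $h$ be an integer with $h_0\le h\le c_0\sqrt b$, where $h_0$ is large and $c_0$ is small, both depending on $A$.
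Take independent variables $\varepsilon_j$ and $\eta_j$, $j\in\mathbb Z$.
Here $\varepsilon_j=\pm1$ with probability $1/(2h)$ each, $\eta_j=1$ with probability $h^{-2}$, and both are $0$ otherwise.
Put $\varepsilon_j'=\varepsilon_j$ if the preceding $2h-1$ values of $\varepsilon$ vanish, and $\varepsilon'_j=0$ otherwise.
Let $H(i)$ equal $1$ for $0\le i<h$, $-1$ for $h\le i<2h$, and $0$ elsewhere. Define
\[
P_k=\sum_j\varepsilon_j'H(k-j),\qquad G_k=\max_{k-Ah<j\le k}\eta_j,\qquad S_k=\rho+\alpha(P_k+G_k-\E G_k).
\]
The nonzero terms of $P$ have disjoint supports.
So $|P_k|\le1$, the sum of $P$ over any interval is at most $2h$ in absolute value, and $0<S_k\le s$.
As the state $J_k$ we take the last $Ah$ pairs $(\varepsilon_j,\eta_j)$.
Its separation time is at most $Ah$.

By symmetry of the signs, the $\varepsilon'_j$ are uncorrelated, with a variance $p\ge c/h$.
Thus $P$ has autocovariance $p\sum_iH(i)H(i+j)$, whose sum over $j\in\mathbb Z$ is zero.
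Since $\E G_k\le A/h$, the autocovariances of $G$ have absolute sum at most $2A^2$.
Hence $\sigma$ is bounded.
Let $B_i$ be the number of lost packets in the \emph{cell} $[ih,(i+1)h)$.
Using $a_j=1-\E[I_0I_j]/L$, we find
\begin{equation}\label{eq:haar}
\sum_{j\ge1}a_jr(j)=O(1)-\frac{\alpha^2p}{2L}\,\E(B_0-B_1)^2 .
\end{equation}
We will show that $\E(B_0-B_1)^2\ge ch^2L$.

\emph{Losses come in clusters.} We first prove that
\begin{equation}\label{eq:clus}
\E B_0^2\ge ch^2L .
\end{equation}
Let $w=h\lfloor h/A\rfloor$, so that $Ah\le w$ and $3w\le N$.
The indicators $I_k$, $0\le k<3w$, are then determined by $\cF_{-1}$.
So is the variable
\[
V=\sum_{0\le i<3w/h}B_i^2 .
\]
Let $\mathcal E$ be the event that $U_t>0$ for some $t\in[0,w)$, and let $t$ be the first such index. Write
\[
\xi_k=(K_k-S_k+\alpha P_k)+\alpha G_k-\kappa,\qquad\kappa=\alpha\E G_0+1-\rho,
\]
and note that $0\le w\kappa\le h$. On $\mathcal E$ put
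\[
M^*=\max_{t<n\le3w}\Big|\sum_{t<k<n}(1-I_k)(K_k-S_k+\alpha P_k)\Big| .
\]
Given $\cF_t$ and the whole sequence $\eta$, we have
\begin{equation}\label{eq:mstar}
\E[(M^*)^2\mid\cF_t,\eta]\le C_0(h^2+V),
\end{equation}
with $C_0$ independent of $A$.
To see this, apply Doob's inequality to the terms $K_k-S_k$, using $w\le h^2$.
The sum of $P_k$ over all indices is at most $2h$ in absolute value, so it remains to bound its sum over lost indices.
Cell $i$ contributes at most $B_i\le h$ to that sum.
The cells starting after $t+4h$ give centered contributions, which are independent within each residue class of $i$ modulo $5$.
Doob's inequality in each class proves \eqref{eq:mstar}.

We have $Z_{t+1}=0$, and $Z$ cannot exceed $N$ before index $3w$.
So $\sum_{t<k<w}U_k$ is the largest partial sum of the accepted increments, which is at most $M^*+\sum_{t<k<w}G_k$.
The last sum has conditional mean at most $(A+1)h$.
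Using \eqref{eq:over} for $U_t$, we get
\begin{equation}\label{eq:wl}
wL\le C\,\E\big[h+\sqrt V;\mathcal E\big]\le Ch\,\PP(\mathcal E,V\le h^2/4)+\frac{Cw}{h^2}\,\E B_0^2 .
\end{equation}
The second inequality uses $h+\sqrt V\le6V/h$ for $V>h^2/4$, and $\E V=(3w/h)\E B_0^2$.

Suppose now that $\mathcal E$ occurs and $V\le h^2/4$.
With conditional probability at least $c/A$, there is an index $j\in(t,t+w]$ with $\eta_j=1$.
By \eqref{eq:mstar}, given this we have $M^*\le C_1h$ with probability at least $1/2$, where $C_1$ does not depend on $A$.
On these events $Z_j\le2C_1h+h$.
Every cell in $[0,3w)$ has at least $h/2$ accepted packets, and $G_k=1$ on $[j,j+Ah)$. Hence
\[
\sum_{j\le k<j+Ah}U_k\ \ge\sum_{j\le k<j+Ah}(1-I_k)\xi_k-Z_j\ \ge\ \Big(\frac{\alpha(A-1)}2-4C_1-2\Big)h .
\]
We now fix $A$ so large that the right side is at least $h$.
The first $h$ of these children are interleaved with at most $Ah$ accepted packets.
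So they lie within distance $(A+1)h$ of each other.

Let $\Gamma_k$ be the number of lost packets within distance $(A+1)h$ of $k$.
Summing \eqref{eq:palm} over parents in $[0,3w)$ gives
\[
3w\,\E[I_0\Gamma_0]\ge ch^2\,\PP(\mathcal E,V\le h^2/4).
\]
On the other hand, $h\,\E[I_0\Gamma_0]\le\sum_{|i|\le A+1}\E[B_0B_i]\le C\,\E B_0^2$.
Therefore $\PP(\mathcal E,V\le h^2/4)\le Cwh^{-3}\E B_0^2$, and \eqref{eq:wl} gives \eqref{eq:clus}.

\emph{The clusters are short.}
Fix an integer $n\ge1$ with $(n+1)h\le N$, and consider the $(n+1)h$ packets following a tagged lost one.
Those that are lost are children of its parent, or of the next $(n+1)h$ accepted successors of its parent.
By \eqref{eq:over} and Lemma~\ref{lem:walk}(i), their mean number is at most $Ch\sqrt n$. Hence
\[
\E[B_0(B_1+\dots+B_n)]\le Ch^2L\sqrt n .
\]
By \eqref{eq:clus}, for a large constant $n$ there is an $i\le n$ with $\E[B_0B_i]\le\frac12\E B_0^2$.
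Stationarity and the triangle inequality in $L^2$ now give
\[
n^2\,\E(B_0-B_1)^2\ge\E(B_0-B_i)^2\ge\E B_0^2\ge ch^2L .
\]

\emph{Conclusion.}
By \eqref{eq:haar}, $\sum_{j\ge1}a_jr(j)\le-ch$ if $h_0$ is large.
Here $x=1/\sigma$ stays in a compact subset of $(0,\infty)$, so the main term of \eqref{eq:lead} is at most $-ch/\sqrt b$.
If $c_0$ is small enough, the remainder is at most half of this in absolute value; otherwise some sequence with $h/\sqrt b\to0$ would contradict Theorem~\ref{th:lead}.
Thus $\LM/L-1\le-ch/\sqrt b$.
For $\tau\ge Ah_0$ and large $b$, the choice $h=\min(\lfloor\tau/A\rfloor,\lfloor c_0\sqrt b\rfloor)$ finishes the proof.
\end{proof}

Note that the two sources in this proof give errors of opposite signs.
The loss ratio of the model is therefore neither an upper nor a lower bound for that of the device.

\section{Conclusions and Future Work}\label{sec:cons}
We compared the $M/SM/1/b$ queue with a FIFO buffer in which correlated lengths belong to the arriving packets.
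For Poisson input and service times bounded by $s>1$, Theorems~\ref{th:upper} and~\ref{th:lower} show that the worst relative error in the stationary loss ratio has order $\min(1,\tau/\sqrt b)$ for large $b$.
When $b\gg\tau^2$, an embedded chain with fewer than $mb$ states can thus replace one of exponential size, however rare the losses are.

The constants in these two theorems were not optimized, and the sources that attain the bound for large $\tau$ have many states.
Better bounds may hold for small or reversible chains.

Our results concern the stationary loss ratio only.
It remains open how well the model describes the whole queue size distribution and the transient regime.
Another natural step is the Markovian arrival process used in~\cite{rjp}.
There, deleting a service also shifts the phase of the arrivals, so Lemma~\ref{lem:id} will need a replacement.

\begin{thebibliography}{99}

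\bibitem{ad}
D.~Aldous and P.~Diaconis.
\newblock Strong uniform times and finite random walks.
\newblock {\em Advances in Applied Mathematics}, 8:69--97, 1987.

\bibitem{as}
S.~Asmussen and K.~Sigman.
\newblock Monotone stochastic recursions and their duals.
\newblock {\em Probability in the Engineering and Informational Sciences}, 10:1--20, 1996.

\bibitem{dudin}
A.~N. Dudin, V.~I. Klimenok, and G.~V. Tsarenkov.
\newblock A single-server queueing system with batch Markov arrivals, semi-Markov service, and finite buffer: Its characteristics.
\newblock {\em Automation and Remote Control}, 63:1285--1297, 2002.

\bibitem{dr}
R.~Durrett and S.~I. Resnick.
\newblock Functional limit theorems for dependent variables.
\newblock {\em Annals of Probability}, 6:829--846, 1978.

\bibitem{emmert}
B.~Emmert, A.~Binzenh\"ofer, D.~Schlosser, and M.~Wei\ss.
\newblock Source traffic characterization for thin client based office applications.
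\newblock In {\em Dependable and Adaptable Networks and Services}, volume 4606 of {\em Lecture Notes in Computer Science}, pages 86--94. Springer, 2007.

\bibitem{gordin}
M.~I. Gordin.
\newblock The central limit theorem for stationary processes.
\newblock {\em Soviet Mathematics Doklady}, 10:1174--1176, 1969.

\bibitem{he}
Q.-M. He.
\newblock The versatility of MMAP[K] and the MMAP[K]/G[K]/1 queue.
\newblock {\em Queueing Systems}, 38:397--418, 2001.

\bibitem{kingman}
J.~F.~C. Kingman.
\newblock On queues in heavy traffic.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 24:383--392, 1962.

\bibitem{neuts}
M.~F. Neuts.
\newblock The single server queue with Poisson input and semi-Markov service times.
\newblock {\em Journal of Applied Probability}, 3:202--230, 1966.

\bibitem{nummelin}
E.~Nummelin.
\newblock A splitting technique for Harris recurrent Markov chains.
\newblock {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 43:309--318, 1978.

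\bibitem{rjp}
K.~Rusek, L.~Janowski, and Z.~Papir.
\newblock Transient and stationary characteristics of a packet buffer modelled as an MAP/SM/1/b system.
\newblock {\em International Journal of Applied Mathematics and Computer Science}, 24(2):429--442, 2014.

\bibitem{rp}
K.~Rusek and Z.~Papir.
\newblock New look at finite single server queue with Poisson input and semi-Markov service times.
\newblock arXiv:1806.05462, 2018.

\bibitem{siegmund}
D.~Siegmund.
\newblock The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes.
\newblock {\em Annals of Probability}, 4:914--924, 1976.

\bibitem{takine}
T.~Takine.
\newblock Queue length distribution in a FIFO single-server queue with multiple arrival streams having different service time distributions.
\newblock {\em Queueing Systems}, 39:349--375, 2001.

\bibitem{vh}
B.~Van Houdt.
\newblock Colored Markov modulated fluid queues.
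\newblock arXiv:2601.20537, 2026.

\end{thebibliography}

\end{document}
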